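# Breaking the Kolmogorov Barrier with Invertible Maps: The Price of Equivariance and Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper orthogonal decomposition (POD) converges slowly for traveling discontinuities. OPINE applies POD after an invertible nonlinear change of coordinates. We determine how fast this can converge when the map is bi-Lipschitz and commutes with translations. Such a map cannot smooth a rough field, and its POD modes remain Fourier modes. Nevertheless, for every traveling profile with positive Sobolev regularity and no translation symmetry, one such map makes POD converge geometrically: it turns a shock into a Weierstrass function. If the map also has a finite receptive field, the optimal error with $r$ modes for a rough pulse in $d$ dimensions is $\exp(-\Theta(r^{1/(d+1)}))$. More precisely, at receptive radius $\rho$ and large condition number $\kappa$, accuracy $\varepsilon$ takes $\Theta(\rho^{-d}\log^{d+1}(1/\varepsilon)/\log\kappa)$ modes. Without locality it takes $\Theta(\log(1/\varepsilon)/\log\kappa)$ modes, and without equivariance exact reconstruction takes $\Theta(\rho^{-d})$. The lower bounds for equivariant maps extend to rough homogeneous fields with a short range of dependence. The local rate is attained by four coupling layers that split a scalar field by its values.

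## 1 Introduction

A front that moves without changing shape is described by its position alone, but no small linear subspace contains its translates. For a traveling jump, the best error with $r$ modes decays like $r^{-1/2}$. This obstruction is known as the Kolmogorov barrier (Ohlberger & Rave, 2016; Greif & Urban, 2019).

Ouyang et al. (2026) address it with OPINE, which transforms the field by an invertible map, truncates the POD of the result, and transforms back. Their maps for scalar fields come in two kinds. Spectral coupling layers commute with grid shifts but act globally. Spatial coupling layers act locally but commute only with shifts by whole blocks of grid points. We ask how fast POD can converge after a well-conditioned map that is equivariant, local, or both. At first sight an equivariant map gains nothing, because the transformed data are as rough as before and have the same POD modes.

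The starting point of our answer is that roughness fixes the energy at each scale, but not the *number of modes* that carry it. An equivariant map can gather each scale into a few modes, and POD finds them because it orders modes by variance. A local map cannot gather energy so tightly, and an uncertainty principle measures the loss. We prove three groups of results:

- **Constructions:** one equivariant map gives geometric convergence for a traveling profile, and one local equivariant map gives root-exponential convergence for a pulse (Section 4.1).
- **Optimality:** both rates are sharp for rough pulses, including their dependence on the condition number and the receptive radius (Section 4.2).
- **Design choices:** a fixed Fourier basis loses the whole improvement in rate, whereas breaking the symmetry allows exact reconstruction (Sections 4.3 and 4.4).

## 2 Related Work

Our results draw on nonlinear model reduction, metric embeddings, and harmonic analysis.

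**Nonlinear model reduction.** Invertible networks are used for reduction by Botteghi et al. (2026) and Ouyang et al. (2026). The analysis in the latter concerns the subspace update during training. Cohen et al. (2022) bound the error of Lipschitz autoencoders in Hilbert space by entropy numbers, which gives geometric rates for traveling profiles. Their encoder changes with $r$ and is not required to be invertible, equivariant, or local. We obtain a geometric rate from a single equivariant bijection. The cumulative distribution transform makes translates of a density exactly low rank (Antil et al., 2026), but for a jump its inverse is not Lipschitz into $L^2$.

**Embeddings and sparsification.** Without equivariance, the metrics $|h|^\alpha$ embed in finite dimension (Kahane, 1981; Assouad, 1983). That lacunary series have power-law increments is classical (Berry & Lewis, 1980). For general profiles we use the Cayley sparsifiers of Basu et al. (2026), who build on Reis & Rothvoss (2026). Extending an embedding by two shears goes back to Klee (1955); see Mahabadi et al. (2018) for a bi-Lipschitz version. Our level-set layers combine coupling layers (Dinh et al., 2017) with the marker idea from symbolic dynamics (Hedlund, 1969).

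**Uncertainty principles.** The local lower bound rests on Nazarov's (1994) form of Turán's lemma. We derive from it a periodic counterpart of the multidimensional inequality of Jaming (2007) and apply it separately at each scale.

## 3 Setting

Let $H$ be the real space $L^2(\mathbb T^d)$, where $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ has total measure one. We use the maximum norm $|\cdot|$ for points and wavenumbers, and write $B_t=\{s:|s|\le t\}$ and $T_hx=x(\cdot-h)$. Fix $0<\rho\le1/10$. The symbol $\asymp$ means equality up to constant factors.

### 3.1 Data

A random field $x$ with $\mathbb E\|x\|^2<\infty$ is *homogeneous* if every $T_hx$ has the law of $x$. Its *structure function* is $\omega_x(h)=(\mathbb E\|T_hx-x\|^2)^{1/2}$, and we use the same notation for deterministic fields. It is *$\alpha$-rough* if $\omega_x(h)\asymp|h|^\alpha$ with $0<\alpha<1$. It is *$\rho$-dependent* if its restrictions to sets at distance greater than $\rho$ are independent.

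A profile $u\in H$ generates the data $x=T_\xi u$, with $\xi$ uniform. We call $u$ a *pulse* if it is supported in $B_{\rho/120}$ and normalized by $\operatorname{ess\,sup}u=\|u\|_\infty=1$. The indicator of a small cube or ball is a $\frac12$-rough pulse.

### 3.2 Invertible Maps and POD

A *map* is a bi-Lipschitz bijection $f:H\to H$, with condition number $\kappa(f)=\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})$. It is *equivariant* if it commutes with all $T_h$. It is *$\rho$-local* if, for every cube $Q$, the restriction of $x$ to $Q+B_\rho$ determines $f(x)$ on $Q$.

Let $z=f(x)$ have mean $\mu_z$ and covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\Pi_r$ be its affine POD projection of rank $r$. Define
$$E_r=\big(\mathbb E\|x-f^{-1}(\Pi_rz)\|^2\big)^{1/2},\qquad D_f(\varepsilon)=\min\{r:E_r\le\varepsilon\}.$$
With $\sigma_r^2=\sum_{j>r}\lambda_j$, we have
$$\sigma_r/\operatorname{Lip}(f)\le E_r\le\operatorname{Lip}(f^{-1})\,\sigma_r.\tag{1}$$

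### 3.3 Coupling Layers

A *spectral layer* is $x\mapsto x+P\tau((I-P)x)$. Here $P$ projects onto a symmetric set of wavenumbers, and the conditioner $\tau:H\to H$ is Lipschitz and equivariant. This is the additive form of OPINE's spectral coupling, with a general conditioner.

A *level-set layer* has a threshold $\vartheta$ and a Lipschitz conditioner $\tau:H\to H$ with $|\tau|\le b$ pointwise. Let $\Phi_a$ be the time-$a$ flow of $\dot y=\min\{1,2(y-\vartheta)_+\}$. The layer is
$$x(s)\mapsto\Phi_{a(s)}(x(s)),\qquad a=\tau\big((\vartheta-x)_+\big).$$
It reads the values below the threshold and moves those above it. The part that it reads is unchanged, so replacing $\tau$ by $-\tau$ inverts it. Both directions have Lipschitz constant at most $e^{2b}+\operatorname{Lip}(\tau)$, and both inherit locality and equivariance from $\tau$. Where $x$ and $x+a$ are at least $\vartheta+\frac12$, the layer simply adds $a$. We also allow its mirror image, which reads $(x-\vartheta)_+$ and moves the lower values.

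## 4 Results

We ask whether an equivariant map can break the barrier (**Q1**), what locality costs (**Q2**), whether POD is needed (**Q3**), and what breaking the symmetry gains (**Q4**). Table 1 collects the answers, and the appendices contain the proofs.

*Table 1: Optimal order of the retained dimension for an $\alpha$-rough pulse, for large $\kappa$ and small $\varepsilon$.*

| Map | Projection | Retained dimension |
|---|---|---|
| equivariant | lowest Fourier modes | $\varepsilon^{-d/\alpha}$ at fixed $\kappa$ |
| equivariant and $\rho$-local | POD | $\rho^{-d}\log^{d+1}(1/\varepsilon)/\log\kappa$ |
| equivariant | POD | $\log(1/\varepsilon)/\log\kappa$ |
| $\rho$-local | POD | $\rho^{-d}$ for zero error |

### 4.1 Equivariant Maps

We first identify everything that an equivariant map can do to one profile.

**Proposition 1 (The only invariant).** *For $u,v\in H$, an equivariant map with $f(u)=v$ exists if and only if $\omega_u\asymp\omega_v$.*

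A jump in one dimension can therefore be sent to the Weierstrass function $\sum_{n\ge0}2^{-n/2}\cos(2^ns)$. The next theorem needs no such self-similarity (Q1).

**Theorem 2 (Fast convergence).** *Let $u$ belong to a Sobolev space $H^\nu$ with $\nu>0$, and suppose $T_hu\ne u$ for all $h\ne0$.*

*(a) Some equivariant map satisfies $E_r\le Ce^{-cr}$ for all $r$. If $u$ is a pulse, two spectral layers suffice.*

*(b) If $u$ is a pulse, some equivariant stack of four level-set layers satisfies $E_r\le C\exp(-cr^{1/(d+1)})$ for all $r$. The stack and its inverse are $\rho$-local.*

*The positive constants $C,c$ do not depend on $r$.*

The stack in (b) fixes zero and acts separately on pulses more than $4\rho$ apart. Its rate therefore also holds for any random superposition of such separated copies of $u$.

### 4.2 Optimality

Let $\Gamma_M=(2\pi/M)\mathbb Z^d\subset\mathbb T^d$ and $\Gamma_\infty=\mathbb T^d$. The lower bounds need only equivariance under $\Gamma_M$. This models OPINE's spatial coupling, with $M$ the number of blocks in each direction.

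**Theorem 3 (Lower bounds).** *Let $x$ be homogeneous and $\alpha$-rough. For every sufficiently large $\kappa$ there is $\varepsilon_0>0$ with the following property. If $f$ commutes with $\Gamma_M$, $\kappa(f)\le\kappa$, and $0<\varepsilon\le\varepsilon_0$ with $\varepsilon\ge1/M$, then*
$$D_f(\varepsilon)\ge c\,\frac{\log(1/\varepsilon)}{\log\kappa}.\tag{2}$$
*If in addition $f$ is $\rho$-local, and $x$ is $\rho$-dependent or generated by a pulse, then*
$$D_f(\varepsilon)\ge c\,\frac{\log^{d+1}(1/\varepsilon)}{\rho^d\log\kappa}.\tag{3}$$
*Here $c>0$ depends only on $d$ and $\alpha$, and $\varepsilon_0$ is independent of $f$ and $M$.*

**Theorem 4 (Matching upper bounds).** *Let $u$ be an $\alpha$-rough pulse. For every sufficiently large $\kappa$, the spectral and level-set stacks of Theorem 2 can be chosen with $\kappa(f)\le\kappa$ so that the reverse of (2) and of (3), respectively, holds for all small $\varepsilon$. The constant again depends only on $d$ and $\alpha$.*

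Thus about $\log(1/\varepsilon)/\log\kappa$ scales must be represented, and locality raises the cost of each from a bounded number of modes to $(\log(1/\varepsilon)/\rho)^d$ (Q2).

### 4.3 The Choice of Projection

Although the POD modes are Fourier modes, they must be selected by variance (Q3).

**Proposition 5 (Fixed Fourier basis).** *Let $x$ be homogeneous and $\alpha$-rough, and let $f$ be any equivariant map. If POD is replaced by truncation to the $r=(2n+1)^d$ wavenumbers with $|k|\le n$, the reconstruction error is $\asymp r^{-\alpha/d}$.*

### 4.4 Breaking the Symmetry

By (2), no equivariant map reconstructs rough homogeneous data exactly at finite rank. Without equivariance, a local map does so for a pulse (Q4).

**Proposition 6 (Exact reconstruction).** *For an $\alpha$-rough pulse, some $\rho$-local stack of four level-set layers has $E_r=0$ with $r\le C(d,\alpha)\rho^{-d}$. Every $\rho$-local map with $E_r=0$ has $r\ge\lfloor\pi/(2\rho)\rfloor^d-1$.*

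## 5 Conclusion

A bi-Lipschitz change of coordinates can break the Kolmogorov barrier while respecting translation symmetry exactly. For rough pulses, the best convergence is geometric under equivariance and root-exponential under equivariance and locality. Under locality alone, finitely many modes suffice. In each case one map serves every retained dimension.

**Limitations and future work.** The results concern continuum fields and condition numbers in $L^2$. The conditioners come from an extension theorem, and we do not show that training finds them. The upper bounds cover one profile and, for local equivariant maps, its separated copies. Interacting shocks remain open. Since the statements are asymptotic, they do not rank the trained models of Ouyang et al. (2026).

## A Lower Bounds

We use one result without proof (Nazarov, 1994). There is an absolute constant $C_0$ such that every trigonometric polynomial $p$ on $\mathbb T$ with $n\ge1$ terms satisfies
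$$\sum_k|\hat p_k|\le(C_0/|E|)^{n-1}\sup_E|p|$$
on every set $E$ of positive measure.

**Lemma 7 (Uncertainty principle).** *Let $g\in L^2(\mathbb T^d;\mathbb C)$ be supported in $B_t$ with $t\le\pi/2$, and let $\Sigma\subset\mathbb Z^d$ have $n$ elements. With an absolute constant $C$,*
$$\|g\|^2\le e^{Cd(1+tn^{1/d})}\sum_{k\notin\Sigma}|\hat g_k|^2.$$

*Proof. Half a circle.* Let $d=1$ and $t=\pi/2$. Let $p$ be the part of $g$ with wavenumbers in $\Sigma$, and put $\delta=\|g-p\|$. Since $g$ vanishes on half the circle, Chebyshev's inequality gives $|p|\le2\delta$ on a set of measure at least $1/4$. Nazarov's inequality then yields $\|g\|^2\le C_1^n\delta^2$ with an absolute $C_1$.

*Shorter arcs.* Put $q=\lfloor\pi/(2t)\rfloor\ge\pi/(4t)$. For $0\le a<q$, the function $g(s/q)e^{-ias/q}$ on $[-\pi,\pi]$ is supported in $B_{\pi/2}$. Its squared norm is $q\|g\|^2$ and its Fourier coefficients are $q\hat g_{a+qj}$. So each residue class modulo $q$ carries energy $\|g\|^2/q$. At least half the classes contain at most $2n/q\le3tn$ elements of $\Sigma$. Applying the first step to them proves the case $d=1$, with constant $A(n)=2C_1^{3tn}$.

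*Higher dimensions.* We show by induction that the constant $A(m)^d$ works when $|\Sigma|<(m+1)^d$. Call $j$ heavy if at least $(m+1)^{d-1}$ elements of $\Sigma$ have last coordinate $j$. At most $m$ integers are heavy. Let $g_j$ be the $j$-th Fourier coefficient of $g$ in its last variable. Applying the one-dimensional bound in that variable and integrating over the others gives $\|g\|^2\le A(m)\sum_{j\text{ not heavy}}\|g_j\|^2$. The induction hypothesis applies to each of these $g_j$. Finally take $m=\lfloor n^{1/d}\rfloor$. ∎

**Notation.** Let $x$ be homogeneous and $\alpha$-rough, and let $f$ commute with $\Gamma=\Gamma_M$, with $\kappa(f)\le\kappa$. Rescale $f$ so that $\operatorname{Lip}(f)=1$, which does not change $E_r$. Let $Z$ consist of the $k\in\mathbb Z^d$ with all coordinates in $(-M/2,M/2]$.

Put $y=z-z_0$, where $z_0=f(0)$ for a pulse and $z_0=\mu_z$ otherwise. In both cases $z_0$ is $\Gamma$-invariant. With normalized Haar measure on $\Gamma$, define
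$$g(h)=\mathbb E\langle y,T_hy\rangle,\qquad W_k=\int_\Gamma g(h)e^{-ik\cdot h}\,dh=\sum_{k'\equiv k\ (\mathrm{mod}\ M)}\mathbb E|\hat y_{k'}|^2.$$
For $M=\infty$ the sum has one term. We have $|g|\le\mathbb E\|x\|^2$. Since $T_hz=f(T_hx)$ for $h\in\Gamma$,
$$\kappa^{-2}\omega_x(h)^2\le\sum_{k\in Z}W_k|e^{ik\cdot h}-1|^2\le\omega_x(h)^2\qquad(h\in\Gamma).\tag{4}$$

The covariance of $z$ commutes with $\Gamma$. Its complexification is therefore block diagonal over residue classes, and the block of $k\in Z\setminus\{0\}$ has trace $W_k$. The leading $r$ eigenvalues lie in at most $r$ blocks. Hence some $\Sigma\subset Z$ with $|\Sigma|\le r$ satisfies
$$\sum_{k\in Z\setminus\Sigma,\ k\ne0}W_k\le\sigma_r^2\le E_r^2.\tag{5}$$

**Lemma 8 (Energy at every scale).** *Let $\Lambda=\kappa^{2/\min(\alpha,1-\alpha)}$. If $\kappa$ exceeds a constant depending only on the law of $x$, then, with sums over $Z$,*
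$$\sum_{|k|>K}W_k\le CK^{-2\alpha}\quad(K>0),\qquad\sum_{K/\Lambda<|k|\le\Lambda K}W_k\ge\kappa^{-3}K^{-2\alpha}\quad(2\le K\le M).$$

*Proof. Upper bound.* Let $\mathbf e_i$ be a coordinate vector. Average (4) over the points $h=t\mathbf e_i\in\Gamma$ with $0\le t<2\pi/K$. If $K<|k_i|\le M/2$, the mean of $\cos(k_it)$ is at most $1/2$. For $M=\infty$ this is a direct integration. For finite $M$, summing the geometric series bounds the mean by $(\lceil M/K\rceil|\sin(\pi k_i/M)|)^{-1}\le1/2$. Summing over $i$ gives the first inequality. Dyadic summation then gives $\sum_{|k|\le K}|k|^2W_k\le CK^{2-2\alpha}$.

*Lower bound.* Choose $h=t\mathbf e_1\in\Gamma$ with $\pi/K\le t\le2\pi/K$. The sum in (4) is at least $c\kappa^{-2}K^{-2\alpha}$. Wavenumbers outside the band contribute at most
$$Ct^2(K/\Lambda)^{2-2\alpha}+C(\Lambda K)^{-2\alpha}\le C\kappa^{-4}K^{-2\alpha}.$$
Those inside contribute at most $4\sum W_k$, which proves the claim for large $\kappa$. ∎

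**Proof of Theorem 3.** *Disjoint bands.* Let $r=D_f(\varepsilon)$, $L=\log(1/\varepsilon)$, and $\theta=1/(2d+4)$. Consider the powers $K$ of $16\Lambda^2$ in $[\varepsilon^{-\theta/2},\varepsilon^{-\theta}]$. For small $\varepsilon$ there are at least $c(d,\alpha)L/\log\kappa$ of them. The bands
$$I_K=\{k:K/(2\Lambda)<|k|<2\Lambda K\}$$
are disjoint, and they lie in $Z\setminus\{0\}$ because $M\ge1/\varepsilon$. By Lemma 8, each carries energy greater than $\varepsilon^2$. By (5), each meets $\Sigma$. This proves (2).

*Compact correlation.* Under the additional assumptions, $g$ vanishes outside $B_{4\rho}$. For a pulse, this holds because $y$ is supported in $\xi+B_{2\rho}$. For a $\rho$-dependent field, let $|h|>4\rho$ and let $Q$ be a cube of side at most $\rho$. The restrictions of $y$ to $Q$ and $Q-h$ are independent and centered. Summing over a tiling by such cubes gives $g(h)=0$.

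*Many modes in each band.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one for $1/\Lambda\le|\zeta|\le\Lambda$ and is supported in $1/(2\Lambda)<|\zeta|<2\Lambda$. The function
$$G(s)=\sum_k\psi(k/K)W_ke^{ik\cdot s}$$
is the convolution of the measure $g\,dh$ on $\Gamma$ with the kernel $\sum_k\psi(k/K)e^{ik\cdot s}$. By Poisson summation, this kernel is $O(K^{-p})$ outside $B_\rho$ for every $p$. Since $K\ge\varepsilon^{-\theta/2}$, the truncation $G'=G1_{B_{5\rho}}$ satisfies $\|G-G'\|\le\varepsilon^2$ for small $\varepsilon$.

By (5), the Fourier coefficients of $G'$ outside $\Sigma\cap I_K$ have $\ell^2$ norm at most $2\varepsilon^2$. By Lemma 8, some coefficient of $G$ is at least $\kappa^{-3}K^{-2}(3\Lambda K)^{-d}$, which is at least a constant times $\varepsilon^{1/2}$. Thus $\|G'\|\ge\varepsilon$ for small $\varepsilon$, and Lemma 7 gives $|\Sigma\cap I_K|\ge c(d)(L/\rho)^d$. Summing over the bands proves (3). None of the smallness conditions involved $f$ or $M$. ∎

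**Proof of Proposition 5.** Take $M=\infty$ and any sufficiently large $\kappa\ge\kappa(f)$. The squared error lies between $\sum_{|k|>n}W_k$ and $\kappa^2$ times this sum. For $n\ge1$, apply the two bounds of Lemma 8 with $K=n$ and $K=\Lambda n$. ∎

## B Equivariant Constructions

We use two published results. *Kirszbraun's theorem* extends a Lipschitz function from a subset of a Hilbert space into a Hilbert space without increasing its constant. The *sparsification theorem* (Basu et al., 2026, Theorem 1.5 and its proof) concerns symmetric weights $a\ge0$ on a finite abelian group $\mathcal G$. It gives weights $w\ge0$, supported on $O(\log|\mathcal G|)$ points of the support of $a$, such that for every character $\chi$,
$$\tfrac12\sum_ka_k|\chi(k)-1|^2\le\sum_kw_k|\chi(k)-1|^2\le\tfrac32\sum_ka_k|\chi(k)-1|^2.$$

We also need two elementary facts.

**(F1)** *If $\omega_w\le A\omega_a$, some equivariant $A$-Lipschitz $\tau:H\to H$ has $\tau(a)=w$.* Extend $T_ha\mapsto T_hw$ to $\tau_0$ by Kirszbraun's theorem, and set $\tau(x)=\int T_{-h}\tau_0(T_hx)\,dh$.

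**(F2)** *If no nonzero translation fixes $a$, then $\omega_a(h)\ge c|h|$. If $a$ is supported in $B_{1/2}$, one can take $c=\|a\|/3$.* In the first case, the wavenumbers of $a$ generate $\mathbb Z^d$. Writing $\mathbf e_i$ as an integer combination of them gives $|e^{ih_i}-1|\le C\omega_a(h)$. In the second case, put $n=\lceil1/|h|\rceil$. Then $a$ and $T_{nh}a$ have disjoint supports, so $\sqrt2\|a\|\le n\omega_a(h)$.

**Proof of Proposition 1.** Necessity is immediate. For sufficiency, first apply an orthogonal Fourier multiplier so that $\hat u_k\overline{\hat v_k}\ge0$ for all $k$. Then $u_t=(1-t)u+tv$ satisfies $\omega_{u_t}\ge\max\{(1-t)\omega_u,t\omega_v\}\ge c\,\omega_u$, while $\omega_{v-u}\le C\omega_u$. For large $n$, (F1) gives equivariant $\frac12$-Lipschitz functions $\tau_j$ with $\tau_j(u_{j/n})=(v-u)/n$. Each $I+\tau_j$ is a bi-Lipschitz bijection, and their composition sends $u$ to $v$. ∎

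An *$(A,\beta)$-model* of $u$ consists of wavenumbers $k_j$ and amplitudes $0\le b_j\le e^{-\beta j}$, $j\ge1$, such that
$$A^{-1}\omega_u(h)\le|h|+S(h)\le A\,\omega_u(h),\qquad S(h)^2=\sum_{j\ge1}b_j^2|e^{ik_j\cdot h}-1|^2.$$

**Lemma 9 (Sparse models).** *Every profile in Theorem 2 has a model with $\beta>0$. An $\alpha$-rough profile has a $(Cq,\frac\alpha d\log q)$-model for every integer $q\ge2$, with $C$ independent of $q$.*

*Proof. Rough profiles.* Give $q^n\mathbf e_i$ the amplitude $q^{-\alpha n}$ for $n\ge1$ and $i\le d$, and list these wavenumbers by increasing $n$. Then
$$S(h)^2\le d\sum_nq^{-2\alpha n}\min(4,q^{2n}|h|^2)\le C|h|^{2\alpha}.$$
For the lower bound, choose $n\ge0$ with $\pi/q<q^n|h|\le\pi$. A term of level $n$, or $|h|$ itself if $n=0$, gives $|h|+S(h)\ge2q^{-1}(|h|/\pi)^\alpha$.

*General profiles.* For $n\ge1$, let $N=2^{2^n}$, and let $\omega_n$ be the structure function of the part of $u$ with $\sqrt N<|k|\le N$. Sparsify its weights $|\hat u_k|^2$ in the group $(\mathbb Z/N^3\mathbb Z)^d$. This leaves at most $C2^n$ weights $w_k$ in the same range. The function $S_n(h)^2=\sum w_k|e^{ik\cdot h}-1|^2$ lies between $\frac12\omega_n^2$ and $\frac32\omega_n^2$ on $\Gamma_{N^3}$. Averaging over this lattice and using $u\in H^\nu$ gives $\sum w_k\le CN^{-\nu}$.

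Both $S_n$ and $\omega_n$ are $CN$-Lipschitz, so rounding $h$ to the lattice changes them by at most $CN^{-2}$. Hence, for $|h|\ge1/(dN)$,
$$S_n\le C\omega_n+C|h|/N,\qquad\omega_n\le CS_n+C|h|/N.$$
For $|h|\le1/(dN)$ we have $|e^{ik\cdot h}-1|\asymp|k\cdot h|$. The same inequalities therefore follow by rescaling $h$ to norm $1/(dN)$.

Square and sum over $n$. The modes with $|k|\le2$ contribute $O(|h|^2)$ to $\omega_u^2$, so (F2) gives $|h|^2+\sum_nS_n^2\asymp\omega_u^2$. List the retained wavenumbers block by block. If the $j$-th lies in block $n$, then $j\le C2^n$ and $\sqrt{w_{k_j}}\le C2^{-\nu2^{n-1}}\le Ce^{-\beta j}$. Dividing these amplitudes by $C$ gives a model. ∎

From now on $\beta\ge\beta_0>0$. Constants $C,c$ may depend on $u,\rho,d,\beta_0$, but not on $A$ or $\beta$. The constant $C_f$ may depend on the map.

**Separating the wavenumbers.** Given an integer $J\ge2$, we may assume that $|k_j|\ge Jj^2$ and $|k_j\pm k_l|\ge Jj^2$ for $l<j$. Indeed, these conditions exclude fewer than $4Jj^3$ values of the first coordinate of $k_j$, so we can enforce them successively by shifts of at most that size. This changes $S$ by at most $4J|h|(\sum b_j^2j^6)^{1/2}$, and hence changes $A$ by a constant factor.

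Put $k_{-j}=-k_j$, $b_{-j}=b_j$, and $\varphi_j(s)=e^{ik_j\cdot s}$. Suppose that functions $\chi_j:\mathbb T^d\to[0,1]$ have a common Lipschitz bound. Integration by parts bounds the off-diagonal entries of the Gram matrix of $(\chi_j\varphi_j)_{j\ne0}$ by $C/(J\max(|j|,|l|)^2)$, with $C$ independent of $J$. These bounds are square summable, so
$$\Big|\,\Big\|\sum_ja_j\chi_j\varphi_j\Big\|^2-\sum_j|a_j|^2\|\chi_j\|^2\Big|\le\frac CJ\sum_j|a_j|^2.\tag{6}$$
Below, $J$ is a sufficiently large constant depending only on $d$ and $\rho$.

**Proposition 10 (Geometric convergence).** *If $u$ has an $(A,\beta)$-model, some equivariant map has $E_r\le C_fe^{-\beta r/2}$. For a pulse, two spectral layers suffice, with $\kappa(f)\le CA^4$.*

*Proof. The target.* Let $v=\sum_i\cos s_i+\sum_{j\ne0}b_j\varphi_j$. Then $\omega_v\asymp|h|+S$, so Proposition 1 gives a map with $f(u)=v$. Keeping $2d+2n$ modes leaves a remainder of norm at most $Ce^{-\beta n}$. Optimality of POD and (1) give the rate.

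*Two layers.* Let $u$ be a pulse, and let $P$ project onto the wavenumbers $k_j$ and $\pm\mathbf e_i$. The increment $g=T_hu-u$ is supported in two translates of $B_{\rho/120}$. Choose a cutoff $\chi$ equal to one on both, with $\|\chi\|^2\le1/(8d+4)$ and a Lipschitz bound independent of $h$. Since $g=\chi g$, duality in (6) for the $k_j$ and Cauchy–Schwarz for the $\pm\mathbf e_i$ give
$$\|Pg\|^2\le\big((2d+1)\|\chi\|^2+C/J\big)\|g\|^2\le\tfrac12\|g\|^2.$$
So $a=(I-P)u$ satisfies $\omega_a\asymp\omega_u$. By (F1), there are equivariant $CA$-Lipschitz conditioners with $\tau_1(a)=v-Pu$ and $\tau_2(v)=-a$. The spectral layers with projections $P$ and $I-P$ send $u\mapsto a+v\mapsto v$. Each layer and its inverse are $CA$-Lipschitz. ∎

## C Local Constructions

Throughout, $t=\rho/24$, so a pulse is supported in $B_{t/5}$. We put $s_0=\frac58t\,\mathbf e_1$, so that $s_0+B_{t/4}\subset B_t\setminus B_{t/4}$.

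**Lemma 11 (Local conditioners).** *Let $a_\xi,w_\xi$ be supported in $\xi+B_t$. Suppose that $|w_\xi|\le4$, $\|w_\xi\|\le A\|a_\xi\|$, and $\|w_\xi-w_{\xi'}\|\le A\|a_\xi-a_{\xi'}\|$ for all $\xi,\xi'$. Then some $6t$-local, $CA$-Lipschitz $\tau$ has $|\tau|\le4$ and $\tau(a_\xi)=w_\xi$. It can be chosen equivariant if $a_\xi=T_\xi a_0$ and $w_\xi=T_\xi w_0$.*

*Proof.* Tile the torus by finitely many cubes $Q\subset s_Q+B_t$, and put $Q^*=s_Q+B_{5t}$. We claim that
$$\|1_Q(w_\xi-w_{\xi'})\|\le A\|1_{Q^*}(a_\xi-a_{\xi'})\|.$$
Call $\xi$ near if $|\xi-s_Q|\le2t$. Otherwise $w_\xi$ vanishes on $Q$, so we may assume that $\xi$ is near. If $|\xi-\xi'|\le2t$, both supports lie in $Q^*$, and the hypothesis applies. Otherwise the supports are disjoint, and both squared norms split into two terms. A near center contributes at most $\|w_\xi\|^2$ on the left and exactly $A^2\|a_\xi\|^2$ on the right. This proves the claim.

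Kirszbraun's theorem now gives $A$-Lipschitz functions $L^2(Q^*)\to L^2(Q)$ that send $a_\xi|_{Q^*}$ to $w_\xi|_Q$. Add them and clip the values to $[-4,4]$. In the equivariant case, average as in (F1), which preserves all the stated properties. ∎

**Lemma 12 (Replacing a pulse).** *Let $u$ be a pulse and $A\ge1$. Let $v_\xi$ take values in $[0,3]$ and be supported in $\xi+(B_t\setminus B_{t/4})$. Suppose that $v_\xi^+=(v_\xi-1)_+$ satisfies $\|v_\xi^+\|\ge1/A$ and*
$$A^{-1}\|v_\xi-v_{\xi'}\|\le\omega_u(\xi-\xi')\le A\|v_\xi^+-v_{\xi'}^+\|.$$
*Then a stack $f$ of four level-set layers sends $T_\xi u$ to $-v_\xi$ for every $\xi$. Both $f$ and $f^{-1}$ are $\rho$-local, and $\kappa(f)\le CA^4$. If $v_\xi=T_\xi v_0$, the stack is equivariant.*

*Proof. The layers.* Fix Lipschitz functions $p_1,p_2$ with values in $[0,3]$. The first is supported in $B_t\setminus B_{t/4}$ and attains the value $3$. The second is supported in $B_{t/4}$ and equals $3$ on $B_{t/5}$. In the table, $u,p_1,p_2$ stand for their translates by $\xi$.

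| Layer | Part read from its input $x$ | Output |
|---|---|---|
| 1 | $(x-\frac12)_+=(u-\frac12)_+$ | $u-p_1$ |
| 2 | $(-2-x)_+=(p_1-2)_+$ | $u+p_2-p_1$ |
| 3 | $(x-1)_+=u+(p_2-1)_+$ | $u+p_2-v_\xi$ |
| 4 | $(-1-x)_+=v_\xi^+$ | $-v_\xi$ |

Wherever input and output differ, both lie on the moving side of the threshold, at distance at least $1/2$. It therefore suffices to find a conditioner that sends the part read, $a_\xi$, to the required increment, $w_\xi$.

*The conditioners.* We check the hypotheses of Lemma 11. All increments are bounded by $4$, and each part read has norm at least $c$, or $1/A$ in layer 4. In layers 1 and 2 the increments are translates of Lipschitz functions, so (F2) gives the remaining condition with a constant $C$. In layer 3, the function $a=u+(p_2-1)_+$ differs from $u$ by a Lipschitz function. By (F2), $|h|+\omega_u\le C\omega_a$, which gives the constant $CA$. In layer 4, the bound $\omega_{u+p_2}\le C\omega_u$ gives the constant $CA$.

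The four radii add up to $24t=\rho$, and the Lipschitz bounds of Section 3.3 give $\kappa(f)\le CA^4$. ∎

**Proposition 13 (Root-exponential convergence).** *If a pulse has an $(A,\beta)$-model, some equivariant stack as in Lemma 12 has $\kappa(f)\le CA^4$ and*
$$E_r\le C_f\exp\big(-c(d)(\beta\rho^dr)^{1/(d+1)}\big).$$

*Proof. Envelopes.* Let $\gamma=(2d+1)/(2d+2)$ and $\ell=t/32$. There is a smooth probability density $\eta$ supported in $[-1,1]^d$ with $|\hat\eta(\zeta)|\le\exp(C_2-|\zeta|^\gamma)$, where $C_2=C_2(d)$ (Ingham, 1934, and tensor products). Let $\eta_\delta$ be its rescaling to $[-\delta,\delta]^d$.

Fix a Lipschitz cutoff $\chi$ equal to one on $s_0+B_{2\ell}$ and supported in $s_0+B_{3\ell}$. With $n_j=\lceil\beta|j|\rceil$, let $\chi_j$ be the convolution of $\chi$ with $n_j$ copies of $\eta_{\ell/n_j}$. These functions take values in $[0,1]$, share a Lipschitz bound, equal one on $s_0+B_\ell$, and vanish outside $s_0+B_{4\ell}$. Define
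$$w=c_0\sum_{j\ne0}b_j\chi_j\varphi_j,\qquad p=2\cdot1_{s_0+B_{6\ell}}*\eta_\ell,\qquad v=p+w,$$
where $c_0=c_0(\beta_0)>0$ ensures $|w|\le1$. The function $p$ equals $2$ on $s_0+B_{5\ell}$ and vanishes outside $s_0+B_{7\ell}$. Thus $0\le v\le3$, $(v-1)_+=(p-1)_++w$, and $\|(v-1)_+\|\ge c$.

*Structure function.* Up to a remainder of norm $C|h|$,
$$T_hw-w=c_0\sum_jb_j(e^{-ik_j\cdot h}-1)\chi_j\varphi_j.$$
By (6), $|h|+\omega_w\asymp|h|+S$. Since $p$ is Lipschitz, (F2) shows that both $v$ and $(v-1)_+$ have structure function $\asymp|h|+S$. Lemma 12 applies to $T_\xi v$ with constant $CA$ and gives $f(u)=-v$.

*Counting modes.* Let $L\ge\max(1,\beta)$. The terms with $|j|>L/\beta$ have total norm at most $Ce^{-L}$. For the other terms $n_j\le2L$, and the part of $\chi_j$ with $|k|>R$ has norm at most
$$\exp\big(C_2n_j-n_j^{1-\gamma}(\ell R)^\gamma\big).$$
This is at most $e^{-L}$ for
$$R=R_j=(2C_2+1)^{1/\gamma}\,\frac L\ell\Big(\frac L{\beta|j|}\Big)^{1/\gamma-1}.$$
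Keep the wavenumbers within distance $R_j$ of $k_j$. Since $d(1/\gamma-1)<1/2$, their number is at most
$$\sum_{0<|j|\le L/\beta}(3R_j)^d\le C(d)\,\rho^{-d}L^{d+1}/\beta.$$
Approximating $p$ to the same accuracy takes $C(d)\rho^{-d}L^{d/\gamma}$ further modes, which is of lower order as $L\to\infty$. The discarded part of $v$ has norm at most $Ce^{-L}$. Optimality of POD and (1) complete the proof. ∎

**Proof of Theorems 2 and 4.** Theorem 2 follows from Lemma 9 and Propositions 10 and 13. For Theorem 4, use the model for rough profiles with $q=\lfloor\kappa^{1/5}\rfloor$ and $\beta_0=\frac\alpha d\log2$. For large $\kappa$, both stacks have $\kappa(f)\le Cq^4\le\kappa$, and $\beta\ge c(d,\alpha)\log\kappa$. Solve the two error bounds for $r$, taking $\varepsilon$ small enough to absorb $C_f$. ∎

**Proof of Proposition 6.** *Construction.* Assouad's (1983) theorem gives $F:\mathbb T^d\to[-1,1]^m$, with $m=m(d,\alpha)$, such that $|F(\xi)-F(\xi')|\asymp|\xi-\xi'|^\alpha$. Add the coordinate $F_0=0$.

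Take a $t/32$-net of at most $C(d)\rho^{-d}$ points $\xi_l$. Let $\psi_l$ be Lipschitz cutoffs equal to one on $\xi_l+B_{t/16}$ and supported in $\xi_l+B_{t/8}$. Choose pairwise disjoint small cubes $Q_{l,i}\subset\xi_l+s_0+B_{t/8}$ for $0\le i\le m$, and set
$$v_\xi=\sum_{l,i}\psi_l(\xi)\,(2+F_i(\xi))\,1_{Q_{l,i}}.$$
These fields span at most $C(d,\alpha)\rho^{-d}$ dimensions. They have the values and supports required in Lemma 12, and $\|v_\xi-v_{\xi'}\|\le C|\xi-\xi'|^\alpha$.

Given $\xi$, choose $l$ with $|\xi-\xi_l|\le t/32$. Then $v_\xi^+=1+F_i(\xi)$ on $Q_{l,i}$, and $i=0$ gives $\|v_\xi^+\|\ge c$. If $|\xi-\xi'|\le t/32$, the same formula holds for $\xi'$, so $\|v_\xi^+-v_{\xi'}^+\|\ge c|\xi-\xi'|^\alpha$. For any $\xi'$, the equality $v_\xi^+=v_{\xi'}^+$ forces $\psi_l(\xi')=1$ through the cube $Q_{l,0}$, and then $F(\xi)=F(\xi')$. Thus $\xi\mapsto v_\xi^+$ is continuous and injective, and compactness extends the lower bound to all pairs. Lemma 12 now gives the stack.

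*Necessity.* If $E_r=0$, continuity places every $f(T_\xi u)-f(0)$ in one linear space of dimension at most $r+1$. These fields are nonzero and supported in $\xi+B_{2\rho}$. We can choose $\lfloor\pi/(2\rho)\rfloor^d$ of them with disjoint supports, and they are linearly independent. ∎
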